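# The Price of Gaussian Noise without Oblivious Transfer Is the Lovász Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Servers that hold a secret-shared sum can add differentially private noise in two standard ways. They can sample it inside a secure computation, which needs oblivious transfer (OT) when a majority may collude. Or they can add partial noises, which needs no cryptographic assumption but increases the variance. We determine the least possible increase for every fixed collusion structure.

Let $G$ be the intersection graph of the possible sets of honest servers. For concentrated differential privacy over private channels and broadcast, the optimal mean squared error is $\vartheta(G)$ times that of a trusted curator, in the limit of large noise scale and input range. Here $\vartheta$ is the Lovász number. The upper bound comes from jointly rejection-sampling correlated discrete Gaussians, and it beats independent partial noises by a polynomial factor on some structures. The lower bound holds for all statistically private protocols. It also holds for efficient, computationally private protocols unless infinitely-often OT exists.

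Our protocol is private against malicious servers and accurate when the servers follow it. Its running time includes a very large constant that depends on the structure and the desired approximation.

**KEYWORDS:** Differential Privacy; Multi-Party Computation; Rejection Sampling; Lovász Number

## 1 INTRODUCTION

A trusted curator obtains differential privacy (DP) for an integer sum by adding discrete Gaussian noise of variance about $\sigma^2$ [3]. Wei et al. [20] show how to sample this noise inside secure multi-party computation (MPC), so that untrusted servers lose no accuracy. The cheaper alternative is *distributed noise generation* [6, 15], in which every server adds a partial noise. If $t$ of $m$ servers may collude, it has variance about $\frac{m}{m-t}\sigma^2$.

The case for secure sampling rests on this loss of accuracy. How much of the loss is unavoidable without the OT on which secure sampling relies?

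We answer this question for an arbitrary fixed family $\mathcal S$ of possible honest sets. Join two members of $\mathcal S$ when they share a server, and call the resulting graph $G$. For large $\sigma$ and a large input range, the optimal error without OT is $\vartheta(G)\sigma^2$ to first order. Theorem 3.2 gives the precise statement. It has three consequences.

- **Thresholds.** Against any $t\ge m/2$ colluding servers, the factor $m/(m-t)$ is optimal, whether or not $m-t$ divides $m$.
- **Independent noise is not optimal in general.** Suppose that five servers sit on a cycle and some adjacent pair is honest. Independent partial noises need the factor $5/2$, but the optimum is $\sqrt5$. On an explicit family of structures, the two factors are about $m^{0.569}$ and $m^{1/2}$.
- **Trust graphs.** Ghazi et al. [8] bound the error of private aggregation on a trust graph $\Gamma$ between two graph parameters that can be far apart. For concentrated DP with a constant privacy parameter, the optimal error is $\Theta(\vartheta(\Gamma^2))$.

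The protocol starts from an observation used in [4, 20]: the acceptance bits of a rejection sampler can be made public. There, it saves gates. Here, it lets the servers create correlations that sums of independent noises do not provide.

Section 2 gives background, and Section 3 states the model and the result. Section 4 presents the protocol, which Sections 5 and 6 analyze. Section 7 proves optimality, and Section 8 derives the consequences above. Sections 9 and 10 discuss related work and conclude.

## 2 PRELIMINARY

### 2.1 Secure Multiparty Computation

There are $m$ servers with independent private coins, synchronous private channels and a broadcast channel. The *view* of a coalition consists of its inputs, its coins, the messages it receives and the public output. A semi-honest coalition follows the protocol, while a malicious one may deviate.

The security parameter is $\lambda$, and PPT means uniform probabilistic polynomial time. *Infinitely-often OT* is a PPT semi-honest OT protocol that is correct and secure on an infinite set of values of $\lambda$. Local sampling is always implemented to statistical distance $2^{-\lambda}$.

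### 2.2 Differential Privacy

The Rényi divergence of order $\alpha>1$ is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_k P(k)^\alpha Q(k)^{1-\alpha}.$$
It is nondecreasing in $\alpha$ and does not increase under post-processing.

**Definition 2.1.** A mechanism $K$ on an interval of integers is *$\sigma$-private* if $D_\alpha(K(x)\|K(x'))\le \alpha/(2\sigma^2)$ for all $\alpha>1$ and $|x-x'|=1$.

This is $\frac1{2\sigma^2}$-zero-concentrated DP [2]. The discrete Gaussian $\mathcal N_{\mathbb Z}(\sigma)$ gives $k\in\mathbb Z$ probability proportional to $e^{-k^2/(2\sigma^2)}$. Adding it is $\sigma$-private, and its variance is at most $\sigma^2$ [3].

### 2.3 The Lovász Number

An *orthonormal representation* of a graph $G$ assigns unit vectors $u_H$ to the vertices so that distinct nonadjacent vertices receive orthogonal vectors. Lovász [17] defines
$$\vartheta(G)=\min_{(u_H),\,c}\ \max_H\ \frac1{\langle c,u_H\rangle^2},\tag{1}$$
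where $c$ ranges over unit vectors. We use the following results of [17].

- $\vartheta(C_5)=\sqrt5$, and $\vartheta$ is multiplicative under strong products.
- If $G$ is vertex-transitive on $N$ vertices, then $\vartheta(G)\vartheta(\overline G)=N$.
- For $m\ge2h$, the disjointness graph of the $h$-subsets of $[m]$ has Lovász number $\binom{m-1}{h-1}$.

## 3 ADDING GAUSSIAN NOISE WITHOUT OT

### 3.1 System Model

We extend the two-server model of [20] to $m$ servers. An aggregate $x\in\{0,\dots,D\}$ is given as uniformly random additive shares $s_1,\dots,s_m$ modulo $M$, where $D\ge m$ and $M>4D$. The servers run a protocol, and all obtain the same rational output $y$. The *error* is $\max_x\mathbb E(y-x)^2$ when everyone follows the protocol.

A *collusion structure* is a family $\mathcal S$ of $N$ nonempty subsets of $[m]$, with repetitions allowed. The adversary corrupts the complement $H^c$ of some $H\in\mathcal S$. The graph $G$ has vertex set $\mathcal S$, and $H,H'$ are adjacent when $H\cap H'\neq\emptyset$. The parameters $m,\mathcal S,D,M$ and the rational number $\sigma>0$ are fixed as $\lambda$ grows.

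**Definition 3.1.** A protocol is *statistically $\sigma$-private* if, for each $H\in\mathcal S$, there are $\sigma$-private mechanisms $K_\lambda$ such that, for every $x$, the view of $H^c$ is within negligible statistical distance of $K_\lambda(x)$. It is *computationally $\sigma$-private* if the two are only required to be indistinguishable to PPT algorithms.

Coalitions are semi-honest unless stated otherwise. For malicious coalitions, $K_\lambda$ may depend on the adversary.

### 3.2 Existing Solutions

Table 1 compares the known approaches with our result.

**Table 1: Error relative to a trusted curator.**

| Setting | Factor | Work |
|---|---|---|
| Any structure, with OT | $1$ | [9, 20] |
| $t$ of $m$ collude, partial noises | about $m/(m-t)$ | [6, 15] |
| Trust graph, pure DP | between the packing and fractional domination numbers, up to constants | [8] |
| Any fixed structure, without OT, concentrated DP | $\vartheta(G)$, asymptotically tight | This paper |

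### 3.3 Main Result

Put $\chi^2=e^{1/\sigma^2}-1$ and $R=\lfloor D/m\rfloor+1$, and define
$$v_R=\frac{(R-1)^2}{R\,(\chi^2(R-1)+2)}.$$
As $D\to\infty$, we have $v_R\to1/\chi^2\ge\sigma^2-\frac12$.

**Theorem 3.2.** *Fix a collusion structure with intersection graph $G$.*

*(a) For every $\eta>0$, there is a PPT protocol with error at most $(1+\eta)\vartheta(G)\sigma^2+\mathrm{negl}(\lambda)$. It is statistically $\sigma$-private, even against malicious coalitions.*

*(b) Every statistically $\sigma$-private protocol has error at least $\vartheta(G)v_R-\mathrm{negl}(\lambda)$.*

*(c) If a computationally $\sigma$-private PPT protocol has error at most a constant $v<\vartheta(G)v_R$ for all large $\lambda$, then infinitely-often OT exists.*

Parts (b) and (c) do not restrict the number of rounds or the form of the noise.

## 4 OUR METHOD

### 4.1 Overview

Each possible honest set $H$ receives a noise value $z_H$ that only its members know. The published noise is proportional to $\sum_H z_H$.

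Suppose that $z$ is Gaussian with density proportional to $e^{-z^\top Jz/2}$, where $J$ has unit diagonal. A coalition that knows every coordinate except $z_H$ still faces noise of variance $1$. The total variance, however, is $\mathbf 1^\top J^{-1}\mathbf 1$, which negative correlations can make much smaller than $N$.

The density contains one factor $e^{-J_{HH'}z_Hz_{H'}}$ for each pair. If $H$ and $H'$ intersect, a server in the intersection knows both values and can impose this factor by accepting or rejecting. So we only need $J_{HH'}=0$ for disjoint sets. This is the orthogonality constraint in (1).

For example, let $H_j=\{j,j+1\}$ in $\mathbb Z_5$, and put $J_{H_jH_{j+1}}=a$. The total variance is $5/(1+2a)$. At $a=1/2$, the five variables $(z_j+z_{j+1})/2$ are independent, and we recover distributed noise generation. But $J$ stays positive definite up to $a=(\sqrt5-1)/2$, where the variance tends to $\sqrt5$.

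One obstacle remains. The pair factors are unbounded, so they cannot be scaled into probabilities. Truncating the noise would create sharp edges that leak information. Instead, we switch each interaction off slowly, on a logarithmic scale.

### 4.2 Selection of the Matrix $J$

**Lemma 4.1.** *For every $\zeta>0$, there is a rational positive definite matrix $J$ with unit diagonal such that $J_{HH'}=0$ whenever $H\cap H'=\emptyset$, and $\mathbf 1^\top J^{-1}\mathbf 1\le(1+\zeta)\vartheta(G)$.*

*Proof:* Take $(u_H)$ and $c$ attaining (1), with signs chosen so that $\langle c,u_H\rangle>0$. Set
$$b=((1+\zeta/2)\vartheta(G))^{-1/2},\qquad a_H=b/\langle c,u_H\rangle<1.$$
Let the $f_H$ be new orthonormal vectors, orthogonal to $c$ and to all the $u_H$. The unit vectors
$$u'_H=a_Hu_H+\sqrt{1-a_H^2}\,f_H$$
are linearly independent. Their Gram matrix $J$ has the required zeros.

Since $\langle c,u_H'\rangle=b$ for every $H$, the projection of $c$ onto their span has squared length $b^2\mathbf 1^\top J^{-1}\mathbf 1$. This is at most $1$. Finally, perturb the nonzero off-diagonal entries slightly to make them rational. ∎

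Note that $|J_{HH'}|\le1$. Let $\nu\in(0,1]$ be the least eigenvalue of $J$.

### 4.3 Bounding the Interactions

Let $\xi(u)=\max(1-u,0)^3$. For an integer $L\ge1$, define
$$w(z,z')=zz'\,\xi\!\left(\frac{\ln(1+z^2+z'^2)}L\right),$$
$$\Phi_L(z)=\frac12\sum_Hz_H^2+\sum_{\{H,H'\}}J_{HH'}\,w(z_H,z_{H'}).$$
The last sum runs over the edges of $G$.

**Lemma 4.2.** *The function $w$ is twice continuously differentiable, and:*

1. *$|w|\le e^L/2$;*
2. *$|\partial^2w/\partial z^2|\le21/L$ everywhere;*
3. *$\Phi_L(z)\ge\nu\|z\|^2/4$ whenever $L\ge3N^2/\nu$.*

The proof is in Appendix A.

### 4.4 Sampling and Adding the Noise

Fix a *leader* in each $H\in\mathcal S$, and a *judge* in $H\cap H'$ for each edge $\{H,H'\}$. The protocol uses a scale $\tau>0$ and an integer grid parameter $g\ge1$. Put $p_0=\exp(-N^2e^L/2)$. Missing or malformed messages are read as zero.

> **Algorithm 1: Noise addition by joint rejection sampling**
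>
> **Input:** Server $i$ holds $s_i\in\mathbb Z_M$.
>
> 1. Repeat the following trial, at most $\lceil\lambda/p_0\rceil$ times.
>    - The leader of each $H$ draws $k_H\sim\mathcal N_{\mathbb Z}(\tau g)$ and sends it privately to the members of $H$. Write $z_H=k_H/(\tau g)$.
>    - The judge of each edge $\{H,H'\}$ broadcasts a bit that equals $1$ with probability $\exp(-J_{HH'}w(z_H,z_{H'})-e^L/2)$.
>    - If all bits equal $1$, keep this trial and go to Step 3.
> 2. If no trial was kept, output $0$ and stop.
> 3. Server $i$ computes $c_i=gs_i+\sum_{H\text{ led by }i}k_H \pmod{gM}$.
> 4. Each server splits $c_i$ into $m$ uniform additive shares modulo $gM$ and distributes them. Each server then broadcasts the sum of the shares it holds.
> 5. Add the broadcasts, lift the result to $(-gM/2,gM/2]$, divide by $g$, and clip to $[0,D]$. Output this value as $y$.

By Lemma 4.2(1), every acceptance probability lies in $[\exp(-e^L),1]$.

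## 5 PRIVACY

We first show that privacy needs only an upper bound on the curvature of the negative log-density.

**Lemma 5.1.** *Let $f:\mathbb R\to\mathbb R$ satisfy $f''\le\Lambda$, where $\Lambda>0$, and let $P(k)\propto e^{-f(k)}$ be a distribution on $\mathbb Z$. For every integer $g\geq1$ and every $\alpha>1$,*
$$D_\alpha\big(P\,\|\,P(\cdot\pm g)\big)\le\frac{\alpha\Lambda g^2}2\left(1+\frac1g\right).$$

*Proof:* By reflection, it suffices to treat $P(\cdot-g)$. The function $f(k)-\Lambda k^2/2$ is concave, and
$$k=\tfrac1\alpha\big(k+(\alpha-1)g\big)+\tfrac{\alpha-1}\alpha(k-g).$$
Therefore
$$\alpha f(k)-(\alpha-1)f(k-g)\ \ge\ f\big(k+(\alpha-1)g\big)-\tfrac12\Lambda g^2\alpha(\alpha-1).$$
Suppose that $(\alpha-1)g$ is an integer. Negating, exponentiating and summing over $k$ gives $D_\alpha\le\alpha\Lambda g^2/2$. For any other $\alpha$, round up to the next multiple of $1/g$ and use monotonicity. ∎

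**Theorem 5.2.** *If $\tau^2\ge\sigma^2(1+21N/L)(1+1/g)$, then Algorithm 1 is statistically $\sigma$-private against malicious coalitions.*

*Proof:* Fix $H\in\mathcal S$ and an adversary that corrupts $H^c$. We let the honest servers sample exactly. This changes the view by statistical distance $O(\lambda2^{-\lambda})$.

Let $W$ consist of the adversary's view at the end of Step 1, together with every value $k_{H'}$, $H'\neq H$, that an honest server drew or received. The adversary's input shares are uniform, and Step 1 does not use the honest shares. Hence $W$ is independent of $x$. If no trial is kept, nothing more is revealed.

Otherwise, consider $k_H$ in the kept trial. It was drawn afresh and sent only to members of $H$. It affects $W$ only through the bits of the edges $\{H,H'\}$, and all of these have honest judges. The values $a_{H'}$ that these judges use for $z_{H'}$ may be chosen maliciously, but they are fixed before anything depending on $k_H$ is revealed. All the bits equal $1$. By Bayes' rule, the law of $k_H$ given $W$ is proportional to $e^{-f(k)}$, where
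$$f(k)=\frac12\Big(\frac k{\tau g}\Big)^2+\sum_{H'\ne H}J_{HH'}\,w\Big(\frac k{\tau g},a_{H'}\Big).$$
Lemma 4.2(2) gives $f''\le(1+21N/L)/(\tau g)^2$, whatever the values $a_{H'}$ are.

In Step 4, the shares sent to the adversary are uniform. The honest broadcasts are uniform subject to their total. That total is determined by $\sum_{i\in H}c_i$ and the shares that the adversary sent and received. Moreover, modulo $gM$, the sum $\sum_{i\in H}c_i$ equals $gx+k_H$ plus a function of $W$.

The whole view is therefore a post-processing of $(W,\,gx+k_H)$. Apply Lemma 5.1 for each value of $W$, and average $e^{(\alpha-1)D_\alpha}$ over $W$. This gives $D_\alpha\le\alpha/(2\sigma^2)$ for neighboring aggregates. ∎

## 6 ACCURACY AND COMPLEXITY

*Proof of Theorem 3.2(a):* Choose a rational $\zeta>0$ with $(1+\zeta)^5\le1+\eta$. Take $J$ from Lemma 4.1 and set $\tau=(1+\zeta)\sigma$.

In an honest execution with exact sampling, the kept vector $z$ has probability proportional to $e^{-\Phi_L(z)}$ on the grid $(\tau g)^{-1}\mathbb Z^N$.

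As $L\to\infty$, the function $\Phi_L(z)$ tends pointwise to $z^\top Jz/2$. Lemma 4.2(3) and dominated convergence give
$$\frac{\int(\mathbf 1^\top z)^2e^{-\Phi_L(z)}\,dz}{\int e^{-\Phi_L(z)}\,dz}\ \longrightarrow\ \mathbf 1^\top J^{-1}\mathbf 1 .$$
Fix $L\ge\max(21N/\zeta,\,3N^2/\nu)$ so large that this ratio is at most $(1+\zeta)^2\vartheta(G)$.

Both integrands are continuous and have Gaussian tails, so their Riemann sums converge. We can thus fix $g\ge1/\zeta$ so large that, on the grid,
$$\mathbb E(\mathbf 1^\top z)^2\le(1+\zeta)^3\vartheta(G).$$
These parameters satisfy the condition of Theorem 5.2.

The added noise is $Z=\tau\mathbf 1^\top z$. If $|Z|\le D$, no wraparound occurs because $M>4D$, and clipping can only reduce the error. If $|Z|>D$, then $|y-x|\le D<|Z|$. In both cases $|y-x|\le|Z|$, and
$$\mathbb EZ^2\le(1+\zeta)^5\vartheta(G)\sigma^2.$$
Each trial is kept with probability at least $p_0$, so all trials fail with probability at most $e^{-\lambda}$. Since $|y-x|\le D$, this event and the sampling errors add only a negligible term. ∎

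A trial uses at most $Nm$ private messages and $N^2/2$ broadcast bits. The expected number of trials is at most $1/p_0$, which depends only on $\mathcal S$ and $\eta$. The protocol is therefore PPT. Our bound on $1/p_0$ is doubly exponential in $L$, so we make no claim of practical efficiency.

## 7 OPTIMALITY

We show that the errors of the different coalitions form an orthonormal representation of $G$.

### 7.1 The Error of One Coalition

**Lemma 7.1.** *Let $K$ be a real-valued $\sigma$-private mechanism on $R\ge2$ consecutive integers. For uniform $x$, we have $\mathbb E(K(x)-x)^2\ge v_R$.*

*Proof:* Take the integers to be $0,\dots,R-1$. Let $b(x)$ and $s(x)^2$ be the bias and variance of $K(x)$, which we may assume finite. The $\chi^2$-divergence between neighbors is $e^{D_2}-1\le\chi^2$. Cauchy–Schwarz gives the Hammersley–Chapman–Robbins inequality
$$1+b(x+1)-b(x)\le\chi\, s(x).$$
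Summing over $x\le R-2$ and applying Cauchy–Schwarz again,
$$R-1\le\chi\sum_{x\le R-2}s(x)+|b(0)|+|b(R-1)|\le\sqrt{\chi^2(R-1)+2}\ \sqrt{\sum_x\big(s(x)^2+b(x)^2\big)}.$$
Square and divide by $R$. ∎

Given a protocol, consider the following **experiment**. Each server $i$ draws $x_i$ uniformly from $\{0,\dots,R-1\}$ and distributes uniform additive subshares of it. Each server adds the subshares it holds. The results are uniform shares of $x=\sum_ix_i\le D$. The servers run the protocol on these shares and clip $y$ to $[0,D]$. Let $V_C$ be the view of coalition $C$ in the whole experiment.

**Lemma 7.2.** *Let $H\in\mathcal S$. If the protocol is statistically $\sigma$-private, every bounded estimator of $x$ from $V_{H^c}$ has mean squared error at least $v_R-\mathrm{negl}(\lambda)$. If it is computationally $\sigma$-private, the same holds for every bounded PPT estimator.*

*Proof:* Pick $i\in H$ and fix all $x_j$ with $j\ne i$. Given the subshares seen by $H^c$, the shares of $H$ are uniform subject to their sum. So the protocol depends on these subshares only through the shares $s_j$, $j\notin H$.

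The subshares can be simulated efficiently from those $s_j$. Sample all of them as in the experiment, except that the subshare from $i$ to each $j\notin H$ is chosen to make the total $s_j$. Thus $V_{H^c}$ is an efficient post-processing of the protocol view, and this post-processing does not depend on $x_i$.

Replace the protocol view by $K_\lambda(x)$. The squared error is bounded, so its expectation changes negligibly. Now apply Lemma 7.1. ∎

### 7.2 Disjoint Honest Sets Give Orthogonal Errors

*Proof of Theorem 3.2(b):* Work in $L^2$ of the experiment. Put
$$e=x-y,\qquad e_H=x-\mathbb E[x\mid V_{H^c}].$$
By Lemma 7.2, $\|e_H\|^2\ge v_R-\mathrm{negl}(\lambda)$. Since $y$ is a function of $V_{H^c}$, we also have $\langle e,e_H\rangle=\|e_H\|^2$.

Let $H$ and $H'$ be disjoint. Let $T$ record the inputs and coins of all remaining servers, the output $y$, and every message except the private messages within $H$ or within $H'$. Call the inputs and coins of a set of servers its *state*.

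Whether a state of $H$ is consistent with $T$ does not depend on the state of $H'$, and conversely. The two states are independent at the start, so they are independent given $T$.

The view $V_{H^c}$ is equivalent to $T$ together with the state of $H'$. Writing $x_H=\sum_{i\in H}x_i$, we obtain
$$e_H=x_H-\mathbb E[x_H\mid T],\qquad e_{H'}=x_{H'}-\mathbb E[x_{H'}\mid T].$$
Given $T$, these variables are independent and have mean zero. Hence $\langle e_H,e_{H'}\rangle=0$.

So the vectors $u_H=e_H/\|e_H\|$ form an orthonormal representation of $G$. Taking $c=e/\|e\|$ in (1) gives
$$\vartheta(G)\le\max_H\frac{\|e\|^2}{\|e_H\|^2}\le\frac{\|e\|^2}{v_R-\mathrm{negl}(\lambda)}.\tag{2}$$
Finally, $\|e\|^2$ is at most the error of the protocol. ∎

### 7.3 Extension to Computational Privacy

For part (c), we replace conditional expectations by projections onto efficiently computable statistics. Unless infinitely-often OT exists, the projections for $H^c$ and $H'^c$ commute when $H$ and $H'$ are disjoint. This restores orthogonality, and (2) applies again. The proof is in Appendix B.

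## 8 APPLICATIONS

### 8.1 Threshold Structures

Let $\mathcal S$ consist of all sets of size $h=m-t$. If $t<m/2$, then $G$ is complete and $\vartheta(G)=1$. If $m/2\le t<m$, the facts in Section 2.3 give
$$\vartheta(G)=\binom mh\Big/\binom{m-1}{h-1}=\frac m{m-t}.$$
So distributed noise generation is asymptotically optimal against every dishonest majority defined by a threshold. With five servers of which three may collude, the factor is $5/2$. Considering only a family of pairwise disjoint honest sets would give $2$.

### 8.2 Separation from Independent Noise

Consider a scheme that publishes $x+\sum_jZ_j$, where the $Z_j$ are independent of each other and of $x$. Suppose that $H^c$ knows $Z_j$ unless $H$ belongs to a pairwise intersecting family $\mathcal I_j\subseteq\mathcal S$. This covers noise drawn by one server, and also noise drawn by a committee running honest-majority MPC.

If the scheme is $\sigma$-private, the first inequality in the proof of Lemma 7.1 gives
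$$\sum_{j:\,H\in\mathcal I_j}\operatorname{Var}Z_j\ge1/\chi^2\qquad\text{for every }H.$$
Summing over $H$ shows that the total variance is at least $N/(\omega\chi^2)$, where $\omega$ is the clique number of $G$.

Now index $m=5^d$ servers by $\mathbb Z_5^d$, and let the honest sets be the cubes $a+\{0,1\}^d$. Then $G$ is the $d$-th strong power of $C_5$. A clique projects onto at most two values in each coordinate, so $\omega=2^d$. For large $\sigma$, independent noise therefore needs the factor
$$(5/2)^d=m^{0.569\ldots},$$
while Algorithm 1 approaches $\vartheta(G)=5^{d/2}=m^{1/2}$.

### 8.3 Trust Graphs

In the model of [8], each vertex $i$ of a graph $\Gamma$ holds data and trusts its closed neighborhood $H_i$. The view of $H_i^c$ must be private with respect to the data of $i$, for every fixing of the other inputs. We take each datum to be a bit $x_i$ and use the channels of Section 2.1. The sets $H_i$ and $H_j$ intersect exactly when $i$ and $j$ are at distance at most two, so $G=\Gamma^2$.

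**Corollary 8.1.** *For every $\Gamma$, the infimum of the error of statistically $\sigma$-private protocols for the public sum $\sum_ix_i$, as $\lambda\to\infty$, lies between*
$$\frac{\vartheta(\Gamma^2)}{2(e^{1/\sigma^2}+1)}\qquad\text{and}\qquad\sigma^2\,\vartheta(\Gamma^2).$$

*Proof:* For the upper bound, run Algorithm 1 with $s_i=x_i$ and $D=m$. The proof of Theorem 5.2 applies once the inputs other than $x_i$ are fixed.

For the lower bound, draw independent uniform bits. Conditioning on the bits other than $x_i$ and applying Lemma 7.1 with $R=2$ gives $\|e_{H_i}\|^2\ge v_2-\mathrm{negl}(\lambda)$. The argument of Section 7.2 then applies unchanged. ∎

For $\sigma=1$, the two bounds differ by a factor less than $8$ on every graph.

## 9 RELATED WORK

Distributed noise generation goes back to Dwork et al. [6], and Kairouz, Liu and Steinke [15] analyze it for discrete Gaussians. Champion et al. [4] and Wei et al. [20] sample noise inside MPC, and Fu and Wang [7] compare the two approaches experimentally. General collusion structures are due to Hirt and Maurer [13], who show that general passively secure computation is possible unconditionally exactly when all honest sets pairwise intersect. This is the case in which $G$ is complete.

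Lower bounds for distributed DP appear in [1, 5, 16, 19]. The conditional independence used in Section 7.2 is the standard rectangle property behind such results. The closest work is that of Ghazi et al. [8], who use a fractional domination program for their upper bound and disjoint neighborhoods for their lower bound. They study pure DP, for which we do not prove a matching upper bound. The distinction in Section 4.1 between $a\le1/2$ and $a>1/2$ is known in Gaussian graphical models as pairwise normalizability [18].

Haitner et al. derive OT from accurate private protocols for XOR [10] and inner product [11]. Appendix B adapts the repetition and post-selection step of [10]. Its efficient predictors are in the spirit of the forecasters of [12] and of leakage simulation [14], and its last step is Wullschleger's amplification theorem [21].

## 10 CONCLUSION

For every fixed collusion structure, the asymptotic price of adding Gaussian noise without OT is the Lovász number of the intersection graph of the honest sets. Partial noises attain it for threshold structures with a dishonest majority. Other structures need correlated noise, which rejection sampling with public acceptance bits supplies. Two questions remain open: whether the bound can be approached in time polynomial in the size of the structure, and what the optimal factor is under pure DP.

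## A PROOF OF LEMMA 4.2

On $[0,\infty)$, the function $\xi$ is twice continuously differentiable, with $0\le\xi\le1$, $|\xi'|\le3$ and $|\xi''|\le6$. Write $q=1+z^2+z'^2$ and $u=(\ln q)/L$. Note that $|zz'|\le q/2$.

**(1)** The function $w$ vanishes unless $q\le e^L$, and then $|w|\le q/2\le e^L/2$.

**(2)** We have $u_z=2z/(Lq)$ and $|u_{zz}|\le2/(Lq)$. Therefore
$$|w_{zz}|=\big|2z'\xi'u_z+zz'\xi''u_z^2+zz'\xi'u_{zz}\big|\le\frac6L+\frac{12}{L^2}+\frac3L\le\frac{21}L.$$

**(3)** Now let $z\in\mathbb R^N$ and $\xi_*=\xi(\ln(1+\|z\|^2)/L)$. For an edge $\{H,H'\}$, put $r^2=z_H^2+z_{H'}^2$. Then
$$|w(z_H,z_{H'})-\xi_*z_Hz_{H'}|\le\frac{r^2}2\cdot\frac3L\ln\frac{1+\|z\|^2}{1+r^2}\le\frac{3\|z\|^2}{2L}.$$
There are at most $N^2/2$ edges, so
$$\Phi_L(z)\ge\tfrac12z^\top\big((1-\xi_*)I+\xi_*J\big)z-\frac{3N^2}{4L}\|z\|^2\ge\Big(\frac\nu2-\frac{3N^2}{4L}\Big)\|z\|^2.$$
This is at least $\nu\|z\|^2/4$ when $L\ge3N^2/\nu$. ∎

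## B PROOF OF THEOREM 3.2(c)

We use the following consequence of [21]. In a *$\gamma$-weak OT*, Alice outputs bits $X_0,X_1$, and Bob outputs bits $c,Y$. They satisfy $\Pr[Y\ne X_c]\le\gamma$. No PPT algorithm predicts $c$ from Alice's view, or $X_{1-c}$ from Bob's view, with advantage above $\gamma$ for large $\lambda$.

**Fact [21].** *For some absolute constant $\gamma_0>0$, a PPT $\gamma_0$-weak OT can be amplified to semi-honest OT.*

The definition in [21] also tells the predictor whether $Y=X_c$, which changes its advantage by only $O(\gamma)$. The reduction treats each value of the security parameter separately, so it also applies along an infinite set of values.

### B.1 Efficient Projections

Run the experiment of Section 7.1, and give each coalition $C$ its own auxiliary random tape. A *statistic of $C$* is a polynomial-time function of $1^\lambda$, $V_C$ and this tape, with rational values bounded by a constant.

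There are countably many statistics. By diagonalization, there is an infinite set $I$ of security parameters along which $\mathbb E[XY]$ converges for every two statistics $X,Y$. All limits below are taken along $I$.

These limits define a positive semidefinite inner product on the real span of the statistics. Passing to the quotient and completing gives a Hilbert space. Let $\mathcal E_C$ be the closure of the statistics of $C$, and let $\Pi_C$ be the orthogonal projection onto it.

**Lemma B.1.** *Suppose that infinitely-often OT does not exist and $C\cup C'=[m]$, with $C\ne C'$. For all $A\in\mathcal E_C$ and $B\in\mathcal E_{C'}$,*
$$\langle A,B\rangle\le\|\Pi_{C'}A\|\,\|\Pi_CB\|.$$

*Proof:* Suppose that the inequality fails. By density, we may take $A$ and $B$ to be statistics. Rescale them in opposite directions, and then both by a small common factor. We may then assume that $|A|,|B|\le1$ and that, for some constant $P$,
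$$\tfrac14\ge t:=\langle A,B\rangle>P>\max\big(\|\Pi_{C'}A\|^2,\ \|\Pi_CB\|^2\big).$$

*A two-party channel.* Alice runs the servers in $C\setminus C'$, and Bob runs those in $C'\setminus C$. Both run the servers in $C\cap C'$, using coins that Alice sends to Bob. Their views $U$ and $V$ are equivalent to $V_C$ and $V_{C'}$ with the respective tapes. Using private coins, they round $A$ and $B$ to signs $a,b\in\{\pm1\}$ with conditional means $A$ and $B$. Then $\mathbb E[ab]\to t$.

*Idealizing the channel.* For any $\delta>0$, there is a statistic $p$ of $C$ with $\|p-\Pi_CB\|\le\delta$. We may take $|p|\le1$. Indeed, clipping does not increase $\|B-p\|$, and
$$\|B-p\|^2=\|B-\Pi_CB\|^2+\|\Pi_CB-p\|^2.$$
Let $\tilde b$ be a fresh sign with mean $p(U)$.

Consider a PPT test on a constant number $n$ of independent copies of $(U,b)$. Replace $b$ by $\tilde b$ in one copy at a time. Each replacement changes the acceptance probability by $\mathbb E[(B-p)\varphi]$, where $\varphi$ is half the difference between the test's outputs on $b=1$ and $b=-1$. The other copies can be simulated from unused tape, so $\varphi$ is a statistic of $C$ with $|\varphi|\le1$. In the limit, the change is
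$$\langle B-p,\varphi\rangle=\langle\Pi_CB-p,\varphi\rangle,$$
which has absolute value at most $\delta$. The total change is therefore at most $n\delta+o(1)$.

In the idealized channel, for small $\delta$ and large $\lambda\in I$, the sign $a\tilde b$ has mean $\tilde t$ with $|\tilde t-t|\le2\delta$. Its conditional mean given Alice's view is $ap$, which has second moment at most $P$. The same construction idealizes $a$ from Bob's side. We will choose $\delta$ last.

*Reducing the leakage.* Form a *group* of $\ell$ copies, and let each party multiply its signs. Let $E$ be the product of the two resulting signs. In either idealized channel, $E$ has mean $s=\tilde t^{\,\ell}\in(0,1/2]$. Its conditional mean $\pi$ given the relevant party's view satisfies $\mathbb E\pi^2\le P^\ell$.

Conditioned on $E=\epsilon$, that view has density $(1+\epsilon\pi)/(1+\epsilon s)$ relative to its marginal law. Its $\chi^2$-divergence from the marginal is thus at most $4P^\ell$.

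Take a large constant $K$ and put $k=2\lceil K/t^\ell\rceil$. Condition $2k$ independent groups on *any* values of their signs $E$. The joint view is then within statistical distance
$$\beta=\tfrac12\sqrt{(1+4P^\ell)^{2k}-1}$$
of its marginal law. Since $P<t$, we have $kP^\ell\to0$, and hence $\beta\to0$, as $\ell\to\infty$.

*Building weak OT.* An attempt uses two blocks of $k$ groups. Alice picks uniform signs $X_0,X_1$. For each group $i$ of block $j$, she sends $X_j$ times her sign. Bob multiplies this by his sign and obtains $r_{j,i}=X_jE_{j,i}$.

Bob announces success if one vector $r_c$ is constant and the other has sum zero. He outputs $c$ and the common value $Y$ of $r_c$. Success and $c$ depend only on the signs $E$. Conditioned on success, the following hold.

- **Correctness.** For small enough $\delta$, the error probability is
$$\frac{(1-s)^k}{(1-s)^k+(1+s)^k}\le e^{-2sk}\le e^{-3K}.$$
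The same bound holds in the real channel, where the mean of $E$ tends to $t^\ell$.
- **Bob's privacy.** The index $c$ is uniform. In the channel idealized for Alice, her view is $\beta$-close to one fixed law for either value of $c$. Her advantage is at most $2\beta$.
- **Alice's privacy.** Consider the channel idealized for Bob. The patterns $r_{1-c}$ and $-r_{1-c}$ have sum zero, so they are equally likely values of that block's signs $E$. Thus $X_{1-c}$ is uniform given $r$ and $X_c$. For either value of $X_{1-c}$, Bob's channel view is $\beta$-close to its marginal law. Alice's messages are determined by this view and $r$. His advantage is at most $2\beta$.

An attempt succeeds with probability at least $4^{-2k}$. Run a sufficiently large constant number of independent attempts and keep the first success. If there is none, output fresh random bits.

Choose $K$, then $\ell$, then the number of attempts, so that all the errors above are much smaller than $\gamma_0$. This fixes the total number $n$ of copies. Finally choose $\delta$ small enough for the estimates above, with $n\delta\ll\gamma_0$.

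An attack by Alice, including the check of whether her guess is right, is a PPT test on the copies of $(U,b)$. An attack by Bob is likewise a test on the copies of $(V,a)$. The idealized bounds therefore transfer to the real protocol. It is a $\gamma_0$-weak OT along $I$, and the Fact gives a contradiction. ∎

### B.2 Completing the Proof

Assume that infinitely-often OT does not exist. Let $H,H'\in\mathcal S$ be disjoint, and put $C=H^c$ and $C'=H'^c$.

For $B\in\mathcal E_{C'}$, apply Lemma B.1 with $A=\Pi_CB$:
$$\|A\|^2=\langle A,B\rangle\le\|\Pi_{C'}A\|\,\|A\|.$$
Hence $\|\Pi_{C'}A\|=\|A\|$, so $A\in\mathcal E_{C'}$. The self-adjoint operator $\Pi_C$ thus preserves $\mathcal E_{C'}$, and so it commutes with $\Pi_{C'}$.

Define $e=x-y$ and $e_H=(1-\Pi_{H^c})x$. Every server belongs to $C$ or $C'$, so $x\in\mathcal E_C+\mathcal E_{C'}$. Commutation gives $(1-\Pi_C)(1-\Pi_{C'})x=0$, and therefore $\langle e_H,e_{H'}\rangle=0$.

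Since $y\in\mathcal E_{H^c}$, we have $\langle e,e_H\rangle=\|e_H\|^2$. Since statistics are dense in $\mathcal E_{H^c}$, Lemma 7.2 gives $\|e_H\|^2\ge v_R$. As in (2), it follows that $\|e\|^2\ge\vartheta(G)v_R$. But $\|e\|^2\le v<\vartheta(G)v_R$ by hypothesis, a contradiction. ∎
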